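\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\xg}{\langle\mathbf{x},\mathbf{g}\rangle}

\begin{document}

\title[Differential transcendence in DPS systems]
{Differential transcendence of the stationary\\ generating function in two-class\\
Discriminatory Processor Sharing systems\\ with unequal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a Markovian discriminatory processor sharing (DPS)
system with unequal weights can be solved in closed form for some
particular arrival and service rates. We prove two results. The first
concerns two classes of flows. For all unequal weights and all
positive rates at which the system is stable, the generating function
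of the stationary probabilities satisfies no algebraic differential
equation in either of its variables. In particular, it is not
algebraic, Liouvillian or holonomic. The second result gives the same
conclusion for any number of classes whose weights are not all equal,
for all service rates and almost all stable arrival rates.
\end{abstract}
\maketitle

\section{Introduction}

The discriminatory processor sharing (DPS) policy goes back to
Kleinrock \cite{Kl}. One server works simultaneously on flows of $I$
classes, and class $i$ has a weight $g_i>0$. When $n_l$ flows of
class $l$ are present, $l=1,\ldots,I$, each flow of class $i$ receives
the fraction
$$
\frac{g_i}{g_1n_1+\ldots+g_In_I}
$$
of the capacity. Equal weights give the Egalitarian system, whose
stationary distribution is elementary. For general weights, Fayolle,
Mitrani and Iasnogorodski \cite{FMI} studied the conditional mean
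response times, and Grishechkin \cite{Gr} related the system to a
branching process. Rege and Sengupta \cite{RS} treated the
queue-length distribution of the Markovian system by means of a
first-order partial differential equation, and obtained its moments
and heavy-traffic limit. The heavy-traffic analysis was extended to
phase-type service by Verloop, Ayesta and N\'u\~nez-Queija \cite{VAN}.
See \cite{AAA} for a survey.

None of these works gives the stationary distribution in closed form,
and the known negative results concern product forms. With unequal
weights the system lacks the balance property studied by Bonald and
Prouti\`ere \cite{BP}. Abramov \cite{Ab} proved that the stationary
probabilities have the form
\begin{equation}\label{eq-product}
(1-\rho)F(\mathbf{n},\mathbf{g})\prod_{i=1}^I\rho_i^{n_i},
\end{equation}
with $F$ independent of the rates, only in the Egalitarian case. His
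theorem excludes a formula of one prescribed shape, and only as an
identity in all the rates. It leaves the following question.
\emph{Are there unequal weights and particular rates for which the
system has a closed-form solution of some other shape?}

We take closed form in a wide sense: the generating function should
satisfy an algebraic differential equation in at least one of its
variables. Algebraic, elementary, Liouvillian and holonomic (D-finite)
functions all qualify. Our first result is that for two classes the
answer is negative, with no exceptional values of the parameters. The
second result gives the negative answer for any number of classes and
almost all arrival rates.

Questions of this kind have been studied for walks in the quarter
plane \cite{DHRS} and for reflected Brownian motion in a wedge
\cite{BM}. In both settings there are exceptional solvable cases. The
method used there is the Galois theory of a difference equation. It
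relies on spatial homogeneity, which the DPS system does not have. We
know of no earlier result of this kind for DPS.

Our method is to study the characteristic vector field of the
Rege--Sengupta equation in the complex projective plane. A planar
vector field with a nonconstant differentially algebraic first
integral has a transverse projective structure. This principle comes
from the work of Singer \cite{Si}, Casale \cite{Ca} and Lei \cite{Le},
and Lei applied it to the van der Pol equation. Combot \cite{Co}
studies the related question for integrals along trajectories, and
Touzet \cite{To} studies projective structures near singular points.
We prove the forms of these tools that we need. The new part is to
exclude a projective structure for every value of the parameters,
although invariant algebraic curves do occur for special values. The
positivity of the rates is used at several points.

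Section \ref{sec-results} describes the system and states the results,
and Section \ref{sec-proofs} proves them. Section \ref{sec-curves}
gives examples of invariant curves. Section \ref{sec-end} contains
concluding remarks and an open problem.

\section{Description of the system, notation and main results}\label{sec-results}

Flows of class $i$ arrive as a Poisson process of rate $\lambda_i>0$
and have exponential service requirements with parameter $\mu_i>0$.
All arrival processes and service requirements are independent. The
server has unit capacity and follows the DPS policy with weights
$\mathbf{g}=(g_1,\ldots,g_I)$. Put $\rho_i=\lambda_i/\mu_i$. We always
assume that the system is stable, that is,
$\rho=\rho_1+\ldots+\rho_I<1$.

Let $P_{\mathbf{n}}$ be the stationary probability of the queue-length
vector $\mathbf{n}=(n_1,\ldots,n_I)$. We write
$\langle\mathbf{n},\mathbf{g}\rangle=\sum_i n_ig_i$,
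$\mathbf{z}^{\mathbf{n}}=\prod_i z_i^{n_i}$,
$\partial_i=\partial/\partial z_i$ and $\mathbf{1}=(1,\ldots,1)$. The
$i$th unit vector is $\mathbf{1}_i$. The object of the paper is
$$
G(\mathbf{z})=\sum_{\mathbf{n}\geq\mathbf{0}}P_{\mathbf{n}}\mathbf{z}^{\mathbf{n}}.
$$
For equal weights it is the well-known rational function
\begin{equation}\label{eq-egal}
G(\mathbf{z})=\frac{1-\rho}{1-\rho_1z_1-\ldots-\rho_Iz_I}.
\end{equation}

\begin{defn}
The function $G$ is \emph{differentially algebraic in $z_i$} if
$$
\Phi(z_1,\ldots,z_I,G,\partial_iG,\ldots,\partial_i^nG)\equiv0
$$
for some $n\geq0$ and some nonzero polynomial $\Phi$ with complex
coefficients. Otherwise $G$ is \emph{differentially transcendental in
$z_i$}.
\end{defn}

The order $n$ and the polynomial $\Phi$ may depend on the weights and
the rates in any way.

\begin{thm}\label{thm-two}
Let $I=2$ and $g_1\neq g_2$. For all positive
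$\lambda_1,\lambda_2,\mu_1,\mu_2$ with $\rho<1$, the function $G$ is
differentially transcendental in $z_1$ and in $z_2$.
\end{thm}

\begin{thm}\label{thm-many}
Let $I\geq3$. Fix positive numbers $g_l,\mu_l,\lambda_l$,
$l=1,\ldots,I$, and let $\mathbb{F}$ be the field that they generate
over $\mathbb{Q}$. Suppose that $g_i\neq g_j$, and multiply the
arrival rates of all classes other than $i$ and $j$ by
$\varepsilon>0$. If the resulting system is stable and $\varepsilon$
is transcendental over $\mathbb{F}$, then its generating function is
differentially transcendental in $z_i$.
\end{thm}

The transcendence condition excludes only countably many values of
$\varepsilon$. The two theorems give the following characterization of
the Egalitarian system.

\begin{cor}\label{cor-char}
Fix $I\geq2$, the weights and the service rates. If the weights are
equal, then $G$ is rational. If they are not all equal, then $G$ is
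differentially transcendental in every variable, for all stable
$(\lambda_1,\ldots,\lambda_I)$ outside a countable union of algebraic
hypersurfaces.
\end{cor}

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Preliminaries}

Put $R_{\mathbf{n}}=P_{\mathbf{n}}/\langle\mathbf{n},\mathbf{g}\rangle$
for $\mathbf{n}\neq\mathbf{0}$, put $R_{\mathbf{0}}=0$, and let
$R(\mathbf{z})=\sum R_{\mathbf{n}}\mathbf{z}^{\mathbf{n}}$. The balance
equations are
$$
\sum_{i=1}^I\big[\mu_ig_i(n_i+1)R_{\mathbf{n}+\mathbf{1}_i}
-\mu_ig_in_iR_{\mathbf{n}}
+\lambda_i(P_{\mathbf{n}-\mathbf{1}_i}-P_{\mathbf{n}})\big]=0,
$$
where terms with a negative index are zero. Set
$h=\sum_i\lambda_i(z_i-1)$. Since $P_{\mathbf{0}}=1-\rho$, we obtain
\begin{equation}\label{eq-RG}
\sum_{i=1}^I\mu_ig_i(1-z_i)\partial_iR=-hG,\qquad
\sum_{i=1}^Ig_iz_i\partial_iR=G-(1-\rho).
\end{equation}
Eliminating $G$ gives the equation of \cite{RS}:
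\begin{equation}\label{eq-RS}
VR=-(1-\rho)h,\qquad
V=\sum_{i=1}^Ig_i\big[\mu_i+z_i(h-\mu_i)\big]\partial_i.
\end{equation}

The value of $G$ at $z_i=\mu_i/(\mu_i-\tau)$, $i=1,\ldots,I$, is the
moment generating function of the stationary workload at $\tau$. By
the Pollaczek--Khinchine formula it is finite for small $\tau>0$.
Hence $G$ and $R$ are holomorphic in a polydisc that contains
$\mathbf{1}$ in its interior.

We use two classical facts; see, for example, \cite{CCD}.

\smallskip
(F1) Call an isolated singular point of a planar holomorphic vector
field a \emph{saddle} if the ratio of its eigenvalues is negative, and
a \emph{saddle-node} if exactly one eigenvalue is zero. Exactly two
irreducible formal invariant curves, the \emph{separatrices}, pass
through such a point. They are smooth and tangent to the two
eigendirections. At a saddle both are convergent.

\smallskip
(F2) A closed rational $1$-form on $\mathbb{C}^2$ with poles on the
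irreducible curves $f_j=0$ is the differential of
$\sum_j\alpha_j\log f_j+F/\prod_jf_j^{n_j}$, where
$\alpha_j\in\mathbb{C}$, $n_j\geq0$ and $F$ is a polynomial.

\subsection{Proof of Theorem \ref{thm-two}}

We first study the invariant algebraic curves of $V$. We then show that
a certain linear equation, \eqref{eq-S} below, has no rational
solution, and deduce the theorem from this.

\subsubsection{Concepts and notation}

Assume $g_1<g_2$, and put
$$
x_i=\lambda_iz_i,\qquad A_i=g_i\lambda_i\mu_i,\qquad b=g_2-g_1,\qquad
k=\frac{g_1g_2(\mu_1-\mu_2)}{b}.
$$
The number $c=\lambda_1+\lambda_2+\mu_i-k/g_i$ is the same for $i=1$
and $i=2$. Let
$$
u=x_1+x_2-c,\qquad \delta=A_1+A_2-kc.
$$
Then $g_iu-k=g_i(h-\mu_i)$, and
\begin{equation}\label{eq-V}
\begin{gathered}
Vx_i=A_i+x_i(g_iu-k),\qquad Vu=\delta+u(\xg-k),\\
\dv V=\xg+(g_1+g_2)u-2k.
\end{gathered}
\end{equation}

\emph{Finite singular points.} The field $V$ vanishes at the points
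$z_i=\mu_i/(\mu_i-\theta)$, where $\theta=0$ or
$\sum_i\lambda_i/(\mu_i-\theta)=1$. At such a point $h=\theta$. The
value $\theta=0$ gives the point $\mathbf{z}=\mathbf{1}$, which we call
$O_0$. Since $\rho<1$, there is a root $\theta_1\in(0,\min_i\mu_i)$,
giving a point $O_1$ with positive coordinates. If $\mu_1\neq\mu_2$,
there is also a root between $\mu_1$ and $\mu_2$, giving a point $O_2$.

Let $d_i=g_i(\mu_i-\theta_1)>0$ be the value of $k-g_iu$ at $O_1$. The
Jacobian matrix at $O_1$ is
$$
\begin{pmatrix}g_1x_1-d_1&g_1x_1\\ g_2x_2&g_2x_2-d_2\end{pmatrix}.
$$
Its determinant is negative, because at $O_1$
\begin{equation}\label{eq-saddle}
\sum_{i=1}^2\frac{g_ix_i}{d_i}
=\sum_{i=1}^2\frac{\lambda_i}{\mu_i-\theta_1}\cdot\frac{\mu_i}{\mu_i-\theta_1}>1.
\end{equation}
So $O_1$ is a saddle, with eigenvalues $\kappa>0>-\sigma$. The matrix
is similar to the sum of $-\operatorname{diag}(d_1,d_2)$ and the
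positive semidefinite matrix $(\sqrt{g_ix_ig_jx_j})_{i,j}$. Therefore
\begin{equation}\label{eq-sigma}
\sigma\leq\max(d_1,d_2).
\end{equation}

\emph{Singular points at infinity.} In the chart $w=1/x_1$, $t=u/x_1$
of the projective plane,
\begin{equation}\label{eq-inf}
wV=\big[\delta w^2+t(-b+bt+g_2cw-A_1w^2)\big]\partial_t
-w\,(g_1t-kw+A_1w^2)\,\partial_w.
\end{equation}
The line at infinity $L=\{w=0\}$ is invariant. The point
$O_3=\{t=1,w=0\}$ corresponds to the direction $x_2=0$. It is a saddle
with eigenvalue $b$ along $L$ and eigenvalue $-g_1$ along its second
separatrix, which we call $\Gamma$.

The point $O_4=\{t=w=0\}$ corresponds to the direction $x_1+x_2=0$. It
is a saddle-node. Its separatrices are $L$ and a formal curve
$$
W:\quad t=T(w)=\sum_{n\geq2}t_nw^n.
$$

\emph{Schwarzian derivatives.} For a vector field $D$ and a function
$H$, put
$$
\{H\}_D=\frac{D^3H}{DH}-\frac32\left(\frac{D^2H}{DH}\right)^2.
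$$
Let $(x,y)$ be any coordinates in which $V$ is proportional to
$X=\partial_x+\varphi\,\partial_y$, and let a prime denote
$\partial_y$. Then $X(F')=(XF)'-\varphi'F'$ for every $F$. If $H$ is a
nonconstant first integral, that is, $XH=0$, it follows that
$\chi=H''/H'$ and $S=\{H\}_{\partial_y}=\chi'-\chi^2/2$ satisfy
\begin{align}
X\chi+\varphi'\chi+\varphi''&=0,\label{eq-chi}\\
XS+2\varphi'S+\varphi'''&=0.\label{eq-S}
\end{align}
The same computation shows that $\chi'-\chi^2/2$ solves \eqref{eq-S}
whenever $\chi$ solves \eqref{eq-chi}.

If $D=\alpha\partial_y+\beta X$ with $\alpha\not\equiv0$, then
$D^2H/DH=\alpha\chi+\nu$, where $\nu=D\alpha/\alpha-\beta\varphi'$.
Using \eqref{eq-chi}, we obtain
\begin{equation}\label{eq-change}
\{H\}_D=\alpha^2S+D\nu-\tfrac12\nu^2-\alpha\beta\varphi''.
\end{equation}

By a \emph{rational solution} of \eqref{eq-chi} or \eqref{eq-S} we mean
a solution in $\mathbb{K}=\mathbb{C}(x_1,x_2)$, for the coordinates
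$(x,y)=(x_1,x_2)$. A rational solution of \eqref{eq-S} is a transverse
projective structure in the sense of the introduction.

\subsubsection{Auxiliary lemmas}

\begin{lem}\label{lem-div}
If $k\leq0$, the series $T$ diverges. Consequently, $W$ can lie on an
algebraic curve only if $k>0$.
\end{lem}

\begin{proof}
If $k\leq0$, then $c>0$ and $\delta>0$. By \eqref{eq-inf}, the
invariance of $W$ means that
$$
bT=\delta w^2+T(bT+g_2cw)+w\frac{dT}{dw}(g_1T-kw)
+A_1w^2\Big(w\frac{dT}{dw}-T\Big).
$$
Thus $t_2=\delta/b>0$, and each later $t_n$ is a polynomial in
$t_2,\ldots,t_{n-1}$ with nonnegative coefficients. Keeping only the
last term gives $bt_{n+2}\geq A_1(n-1)t_n$. So the radius of
convergence is zero. The second assertion follows because algebraic
power series converge.
\end{proof}

\begin{lem}\label{lem-curves}
Let $C=\{f=0\}$ be an irreducible invariant algebraic curve in
$\mathbb{C}^2$, so that $Vf=Kf$ with $f$ irreducible and $K$ a
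polynomial. Up to a constant factor, the homogeneous part of $f$ of
highest degree is $(x_1+x_2)^mx_1^px_2^q$, and
\begin{equation}\label{eq-K}
K=m(\xg-k)+p(g_1u-k)+q(g_2u-k).
\end{equation}
Here $q=1$ if $C$ contains $\Gamma$, and $q=0$ otherwise. Moreover, one
of the following holds:
\begin{itemize}
\item[(i)] $m=q=0$, $k\leq0$, and $C$ passes through $O_0$;
\item[(ii)] $m=1$, $k>0$, and $C$ contains $W$.
\end{itemize}
In particular, for $k>0$ there is at most one such curve.
\end{lem}

\begin{proof}
Put $\ell=x_1+x_2$ and
$E=g_1x_1\partial_{x_1}+g_2x_2\partial_{x_2}$. The quadratic part of
$V$ is $\ell E$, so $\deg K\leq1$. Let $N=\deg f$, and denote
homogeneous parts by subscripts. Then $\ell Ef_N=K_1f_N$. Hence a
linear factor of $f_N$ is either proportional to $\ell$ or an
eigenvector of $E$. As $g_1\neq g_2$, we may take
$f_N=\ell^mx_1^px_2^q$.

It follows that $K=K^*+\gamma$, where $K^*$ is the right-hand side of
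\eqref{eq-K} and $\gamma$ is a constant. Let $f^*=u^mx_1^px_2^q$. By
\eqref{eq-V}, $Vf^*-K^*f^*$ has degree less than $N$. The terms of
degree $N$ in $Vf=Kf$ therefore give
$$
E\left(\frac{(f-f^*)_{N-1}}{f_N}\right)=\frac{\gamma}{\ell}.
$$
Since $\ell$ does not divide $E\ell$, the image of a rational function
under $E$ cannot have a simple pole on $\ell=0$. So $\gamma=0$, which
proves \eqref{eq-K}.

The numbers $q$ and $m$ are the intersection multiplicities of the
closure of $C$ with $L$ at $O_3$ and $O_4$. By (F1), each of them is
$0$ or $1$, and it is $1$ exactly when $C$ contains $\Gamma$,
respectively $W$. If $m=1$, Lemma \ref{lem-div} gives (ii). At most one
irreducible curve contains $W$.

Now let $m=0$. Then $K(O_0)=-pg_1\mu_1-qg_2\mu_2<0$ and
$K(O_1)=-pd_1-qd_2<0$. Since $Kf=Vf$ vanishes at singular points, $C$
passes through $O_0$ and $O_1$. Near $O_1$, the polynomial $f$ is a
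unit times the equation of one separatrix, or a unit times the product
of the equations of both. Hence
$K(O_1)\in\{\kappa,-\sigma,\kappa-\sigma\}$, and \eqref{eq-sigma} gives
\begin{equation}\label{eq-pq}
pd_1+qd_2\leq\max(d_1,d_2).
\end{equation}
So $pq=0$. By \eqref{eq-V}, no line $x_i=\mathrm{const}$ is invariant.
This excludes $(p,q)=(0,1)$, so $q=0$. It also shows that $f$ depends
on $x_2$.

Let $\phi(x_1)x_2^n$, $n\geq1$, be the leading term of $f$ as a
polynomial in $x_2$. The coefficient of $x_2^{n+1}$ in $Vf=Kf$ gives
$g_1x_1\,d\phi/dx_1+ng_2\phi=pg_1\phi$. Hence $pg_1\geq g_2$, and in
particular $p\geq2$. Now \eqref{eq-pq} yields
$$
g_2(\mu_1-\theta_1)\leq pd_1\leq d_2=g_2(\mu_2-\theta_1).
$$
Thus $k\leq0$, and (i) holds.
\end{proof}

Suppose now that \eqref{eq-S} has a rational solution $S$. Near a point
where $S$ and $\varphi$ are holomorphic there is a first integral $H$
with $\{H\}_{\partial_y}=S$. Indeed, solve this equation on one line
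$x=\mathrm{const}$ and extend $H$ by $XH=0$. Both sides then solve
\eqref{eq-S} with the same initial values. We call such first integrals
\emph{distinguished}.

For a meromorphic vector field $D$ not proportional to $V$, let $S_D$
be the right-hand side of \eqref{eq-change}. It is meromorphic wherever
$D$ is, including on $L$, and it is rational if $D$ is rational. It
equals $\{H\}_D$ for every distinguished $H$. Hence the functions $S_D$
obey \eqref{eq-S} and \eqref{eq-change} in all coordinate systems.

The complex trajectories of $V$, extended to the projective plane, are
called \emph{leaves}. Near a nonsingular point choose a flow box, that
is, coordinates with $X=\partial_x$. By \eqref{eq-S}, $S_{\partial_y}$
is a meromorphic function of $y$ alone. Define the \emph{exponent} of
the leaf $y=0$ by
$$
\iota=\lim_{y\to0}\big(1-2y^2S_{\partial_y}\big)
=-2\lim_{y\to0}S_{y\partial_y}\in\mathbb{C}\cup\{\infty\}.
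$$
For example, $H=y^\alpha$ gives $\iota=\alpha^2$, and $H=\log y$ gives
$\iota=0$.

By the chain rule for the Schwarzian derivative, neither $\iota$ nor
the holomorphy of $S_{\partial_y}$ at $y=0$ depends on the flow box. So
both are constant along a leaf. This has two consequences.
\begin{itemize}
\item All branches of an irreducible invariant algebraic curve have the
same exponent, since the curve remains connected when the singular
points are removed.
\item On a leaf that lies on no algebraic curve, $S_{\partial_y}$ is
holomorphic in flow boxes and $\iota=1$. Indeed, such a leaf contains a
point at which the original rational functions $S$ and $\varphi$ are
holomorphic.
\end{itemize}

\begin{lem}\label{lem-local}
Suppose that \eqref{eq-S} has a rational solution.
\begin{itemize}
\item[(a)] Let a saddle have eigenvalues $\kappa_1,\kappa_2$ along its
separatrices $\Gamma_1,\Gamma_2$. Then either both exponents are
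infinite, or both are finite and
$\iota(\Gamma_2)=(\kappa_2/\kappa_1)^2\iota(\Gamma_1)$.
\item[(b)] If $W$ lies on an algebraic curve, then $\iota(W)$ is finite.
\item[(c)] If $\iota(L)$ is finite, then $W$ lies on an algebraic
curve, $\iota(W)=0$ and $\iota(L)=1$.
\end{itemize}
\end{lem}

\begin{proof}
Take local coordinates $(x,y)$ whose axes are the separatrices. In (a)
let $\Gamma_1=\{y=0\}$. In (b) and (c) work at $O_4$ with the formal
coordinates $x=t-T(w)$, $y=w$. Write $\vartheta_x=x\partial_x$ and
$\vartheta_y=y\partial_y$. Then $V$ is proportional to
$\vartheta_x+a\vartheta_y$ for a power series $a$. Its constant term
$a_0$ is $\kappa_2/\kappa_1<0$ at a saddle and $0$ at $O_4$.

Put $s=S_{\vartheta_y}$ and $s^*=S_{\vartheta_x}$. In the coordinates
$(\log x,\log y)$, relations \eqref{eq-S} and \eqref{eq-change} become
\begin{gather}
\vartheta_xs+a\vartheta_ys+2(\vartheta_ya)s+\vartheta_y^3a=0,\label{eq-s}\\
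s^*=a^2s+\vartheta_x\nu-\tfrac12\nu^2+a\vartheta_y^2a,\qquad
\nu=\frac{\vartheta_xa}{a}-\vartheta_ya.\label{eq-sstar}
\end{gather}
At $O_4$ these are rational identities in $t$, $w$, $T$ and the
derivatives of $T$. They hold when $T$ is replaced by a generic
polynomial. So they also hold for the formal series $T$, in the
fraction field of $\mathbb{C}[[x,y]]$.

The function $s$ has a pole on $y=0$ if the exponent $\iota$ of that
axis is infinite, and otherwise it equals $-\iota/2$ there. This is
also true at $O_4$, because \eqref{eq-change} gives
$s=(1+O(w))S_{w\partial_w}+O(w)$ along $L$. The same rule applies to
$s^*$ and the axis $x=0$ whenever that axis is convergent.

The poles of $s$ lie on the axes. Indeed, any other irreducible formal
curve is not invariant, by (F1). A pole of order $n$ on it would give
the left-hand side of \eqref{eq-s} a pole of order $n+1$. Hence
$s=\sum s_{ij}x^iy^j$ with $i$ and $j$ bounded below.

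Suppose that $s$ is not a power series. Consider any componentwise
minimal element $(i,j)$ of its support that has a negative entry. The
coefficient of $x^iy^j$ in \eqref{eq-s} is $(i+a_0j)s_{ij}$. Therefore
\begin{equation}\label{eq-corner}
i=|a_0|\,j.
\end{equation}

At a saddle, \eqref{eq-corner} shows that $s$ has poles on both axes or
on neither. There $a$ is a unit, so $s^*-a^2s$ is a power series that
vanishes at the origin. This proves (a).

At $O_4$, relation \eqref{eq-corner} shows that $s$ has no pole on
$x=0$. By \eqref{eq-inf}, $a(0,y)=-ky/b+O(y^2)$. This series is not
zero, since the singular point is isolated. So $s^*$ has no pole on
$x=0$ either, which proves (b). Moreover,
\begin{equation}\label{eq-restr}
s^*\big|_{x=0}=\Big[a^2s+a\vartheta_y^2a-\tfrac12(\vartheta_ya)^2\Big]_{x=0}.
\end{equation}

Let $\iota(L)$ be finite. Then $s$ is a power series, and
\eqref{eq-restr} vanishes at $y=0$. On the other hand,
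$\vartheta_x=x\partial_t$, so $s^*=x^2S_{\partial_t}-\frac12$. Hence
the rational function $S_{\partial_t}$ has a pole on $W$, and $W$ lies
on an algebraic curve. In particular, $W$ converges and $k>0$.

Now \eqref{eq-restr} is the constant $-\iota(W)/2$, so this constant is
zero. The coefficient of $y^2$ in \eqref{eq-restr} is
$(k/b)^2\big(s(0,0)+\frac12\big)$. Thus $s(0,0)=-\frac12$, that is,
$\iota(L)=1$.
\end{proof}

\begin{prop}\label{prop-noS}
Equation \eqref{eq-S} has no rational solution.
\end{prop}

\begin{proof}
Suppose that it has one. If $\iota(L)=\infty$, then
$\iota(\Gamma)=\infty$ by Lemma \ref{lem-local}(a). So $\Gamma$ lies on
an irreducible invariant algebraic curve. This curve has $q=1$, and by
Lemma \ref{lem-curves} it contains $W$. Then $\iota(W)=\infty$,
contrary to Lemma \ref{lem-local}(b).

Thus $\iota(L)$ is finite. By Lemmas \ref{lem-local}(c) and
\ref{lem-curves}, $k>0$ and there is exactly one irreducible invariant
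curve $C=\{f=0\}$ in $\mathbb{C}^2$. It has $m=1$ and exponent $0$. All
leaves outside $C$ have exponent $1$.

At $O_3$ we get $\iota(\Gamma)=(g_1/b)^2\neq0$. Hence $C$ does not
contain $\Gamma$, so $q=0$ and $g_1=b$. Multiplying the weights by one
constant and the rates by another, we may assume
$$
g_1=1,\qquad g_2=2,\qquad k=1.
$$
By \eqref{eq-V} and \eqref{eq-K},
\begin{equation}\label{eq-divK}
\dv V-K=(3-p)u+p-1.
\end{equation}

Apply Lemma \ref{lem-local}(a) at $O_1$. One possibility is that both
separatrices lie on $C$, and then $K(O_1)=\kappa-\sigma$. The other is
that neither does, and then $\kappa=\sigma$, $f(O_1)\neq0$ and
$K(O_1)=0$. In both cases \eqref{eq-divK} vanishes at $O_1$. Since
$d_1=1-u$ and $d_2=1-2u$ there, this says that $(p+1)d_1=2d_2$. As
$d_2=2d_1-1<2d_1$, we conclude that $p\leq2$.

\smallskip
\emph{Case $p=0$.} The curve $C$ is a line $u=\mathrm{const}$. Since
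$u=T(w)/w$ tends to zero along $W$, it is the line $u=0$. At $O_2$ we
have $2u-1=2(h-\mu_2)>0$. So $O_2\notin C$ and $K(O_2)=0$, and
\eqref{eq-divK} gives $\dv V(O_2)=3u-1>0$.

In a small punctured ball about $O_2$, all leaves are non-algebraic.
The distinguished first integrals therefore extend, in each flow box,
to submersions into the Riemann sphere, unique up to a M\"obius
transformation. The punctured ball is simply connected, so one of them,
$H$, extends to all of it. By Levi's extension theorem, $H=F_1/F_2$
with coprime germs $F_1,F_2$ holomorphic at $O_2$.

Near $O_2$ the form $F_2\,dF_1-F_1\,dF_2$ annihilates $V$ and can
vanish only at $O_2$. By Hartogs' theorem,
$$
F_2\,dF_1-F_1\,dF_2=J\cdot\big((Vx_1)\,dx_2-(Vx_2)\,dx_1\big)
$$
with $J$ holomorphic and $J(O_2)\neq0$. Taking exterior derivatives and
using $\dv V(O_2)\neq0$, we find $dF_1\wedge dF_2\neq0$ at $O_2$. The
right-hand side above vanishes at $O_2$, so $F_1(O_2)=F_2(O_2)=0$.

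Thus $(F_1,F_2)$ are local coordinates in which $V$ is a multiple of
the radial field. The Jacobian matrix of $V$ at $O_2$ is then scalar.
This is false, since its off-diagonal entries $g_ix_i$ are nonzero.

\smallskip
\emph{Case $p=1$.} By \eqref{eq-divK}, $u=0$ at $O_1$, so $\delta=0$ by
\eqref{eq-V}. Then the line $u=0$ is invariant. But the only invariant
curve is $C$, which has degree two.

\smallskip
\emph{Case $p=2$.} Now $u=-1$ at $O_1$, so $d_1=2$ and $d_2=3$. By
\eqref{eq-saddle}, $x_1+x_2>3/2$ at $O_1$. At that point
$c=x_1+x_2+1$ and $\delta=x_1+2x_2-1$. Hence $r=2c-3$ and $\delta$ are
positive. In the coordinates $x=x_1$ and $u$,
$$
Vx=A_1+x(u-1),\qquad Vu=\delta+u(2u-x+r+2),\qquad K=4u-x+r.
$$
The vanishing of $V$ at $O_1$ gives $A_1=2r-2\delta$. Write
$$
f=x^2u+\xi_1x^2+\xi_2xu+\xi_3u^2+\xi_4x+\xi_5u+\xi_6.
$$
The coefficients of $x^3$, $x^2$, $xu$, $xu^2$, $u^2$ and $x$ in
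$Vf-Kf=0$ give, in turn,
\begin{gather*}
\xi_1=0,\qquad \xi_4=-\delta,\qquad \xi_2=\delta-4r,\qquad \xi_3=4r-\delta,\\
\xi_5=\tfrac12(4r-\delta)(r+4),\qquad \xi_6=\delta(3r-\delta-1).
\end{gather*}
The coefficient of $u$ and the constant term are then
\begin{align*}
A_1\xi_2+2\delta\xi_3+2\xi_5-4\xi_6&=r(5\delta-4r+16),\\
A_1\xi_4+\delta\xi_5-r\xi_6&=\tfrac12\,r\delta(\delta-2r+14).
\end{align*}
Both must vanish, so $r=9$ and $\delta=4$. Hence $c=6$, $A_1=10$ and
$A_2=\delta+c-A_1=0$. This contradicts $A_2=g_2\lambda_2\mu_2>0$.
\end{proof}

The next lemma turns Proposition \ref{prop-noS} into a statement about
$R$. Its first part is the principle of \cite{Ca,Le,Si} mentioned in
the introduction, and we include a proof for completeness. From here on
$(x,y)=(x_1,x_2)$.

\begin{lem}\label{lem-alg}
\textup{(a)} Let $H$ belong to a differential field extension of
$(\mathbb{K},\partial_x,\partial_y)$, with $XH=0$ and $H'\neq0$. Then
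$H',H'',\ldots$ are algebraically independent over $\mathbb{K}$.

\textup{(b)} If $\mathbb{K}(R,R',R'',\ldots)$ has finite transcendence
degree over $\mathbb{K}$, then $dR$ is a rational $1$-form.
\end{lem}

\begin{proof}
(a) By Proposition \ref{prop-noS}, neither \eqref{eq-S} nor
\eqref{eq-chi} has a rational solution. It follows that
\begin{equation}\label{eq-noF}
F\in\mathbb{K}\setminus\{0\},\quad XF+j\varphi'F=0
\quad\Longrightarrow\quad j=0,\quad F\in\mathbb{C}.
\end{equation}
Indeed, if $j\neq0$, then $F'/(jF)$ would solve \eqref{eq-chi}. If
$j=0$, then $F'$ satisfies the equation with $j=1$, so $F'=0$ and $F$
is constant.

Suppose that $H',\ldots,H^{(n)}$ are algebraically dependent, with $n$
minimal. Their relations form a principal ideal $(\Phi)$ of
$\mathbb{K}[Y_1,\ldots,Y_n]$. Put
$$
\mathcal{A}=\mathbb{K}[Y_1^{\pm1},Y_2,\ldots,Y_n],\qquad
Y(\tau)=\sum_{i=1}^nY_i\frac{\tau^i}{i!}.
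$$
Extend $X$ to $\mathcal{A}$, and define $\mathbb{K}$-linear derivations
$e_1,e_2,\ldots$ of $\mathcal{A}$, by the following identities modulo
$\tau^{n+1}$:
$$
XY(\tau)=-\big[\varphi(x,y+\tau)-\varphi(x,y)\big]\frac{dY}{d\tau},
\qquad e_jY(\tau)=Y(\tau)^{j+1}.
$$
The first identity describes how $X$ acts on the derivatives of a first
integral. So $X$ preserves the ideal $(\Phi)$. It also preserves the
degree in $Y_1,\ldots,Y_n$. Hence $X\Phi=\psi\Phi$ with
$\psi\in\mathbb{K}$, and each homogeneous component of $\Phi$ satisfies
the same equation.

The $e_j$ commute with $X$, and $[e_i,e_j]=(j-i)e_{i+j}$. We have
$e_jY_i=0$ for $i\leq j$, and $e_jY_{j+1}=(j+1)!\,Y_1^{j+1}$. So the
common kernel of the $e_j$ is $\mathbb{K}[Y_1^{\pm1}]$. Give $Y_i$ the
weight $i$. Then $e_j$ preserves weight and raises degree by $j$, while
the degree of a monomial of $\mathcal{A}$ never exceeds its weight.
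Thus every element of $\mathcal{A}$ is killed by all sufficiently long
products of the $e_j$.

Apply a longest possible product of the $e_j$ that does not kill a
chosen homogeneous component of $\Phi$. The result is a nonzero element
$\Phi^*=FY_1^d$, $F\in\mathbb{K}$, with $X\Phi^*=\psi\Phi^*$. So
$\Phi/\Phi^*$ belongs to the kernel $\mathcal{C}$ of $X$ in
$\mathcal{A}$. It is not in $\mathbb{C}$, since $\Phi$ vanishes at
$(H',\ldots,H^{(n)})$ and $\Phi^*$ does not. By \eqref{eq-noF},
$\mathcal{C}\cap\mathbb{K}[Y_1^{\pm1}]=\mathbb{C}$.

Starting from a nonconstant homogeneous element of $\mathcal{C}$ and
applying the $e_j$ again, we reach a homogeneous
$\Psi\in\mathcal{C}\setminus\mathbb{C}$ with $e_j\Psi\in\mathbb{C}$ for
all $j$. For $j\geq3$ we have $e_j\Psi=0$, since $e_j$ is a multiple of
$[e_1,e_{j-1}]$. As $\Psi\notin\mathbb{K}[Y_1^{\pm1}]$ and $\Psi$ is
homogeneous, exactly one of $e_1\Psi$ and $e_2\Psi$ is nonzero.

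The element $Y_2/Y_1^2$ is sent to $2$ by $e_1$ and to $0$ by the other
$e_j$. The element $Y_3/Y_1^3-\frac32Y_2^2/Y_1^4$ is sent to $6$ by
$e_2$ and to $0$ by the other $e_j$. So $\Psi$ is a constant multiple
of
$$
\frac1{Y_1}\left(\frac{Y_2}{Y_1}-\chi\right)\qquad\text{or}\qquad
\frac1{Y_1^2}\left(\frac{Y_3}{Y_1}-\frac32\frac{Y_2^2}{Y_1^2}-S\right),
$$
with $\chi,S\in\mathbb{K}$. The equation $X\Psi=0$ now says that $\chi$
solves \eqref{eq-chi} or that $S$ solves \eqref{eq-S}. This
contradiction proves (a).

(b) Since $XR\in\mathbb{K}$, the field
$\mathbb{L}=\mathbb{K}(R,R',\ldots)$ is closed under both derivations,
and it suffices to show that $R'\in\mathbb{K}$. Suppose not. Then
$R'\otimes1-1\otimes R'$ is a nonzero element of
$\mathbb{L}\otimes_{\mathbb{K}}\mathbb{L}$.

In characteristic zero this ring is reduced, and its minimal prime
ideals are stable under derivations. Choose a minimal prime that does
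not contain the element above. The fraction field of the quotient is a
differential field of finite transcendence degree over $\mathbb{K}$. In
it, $H=R\otimes1-1\otimes R$ satisfies $XH=0$ and $H'\neq0$. This
contradicts (a).
\end{proof}

\subsubsection{Final part of the proof of Theorem \ref{thm-two}}

Suppose that $G$ is differentially algebraic in $z_i$. The two
equations \eqref{eq-RG} can be solved for $\partial_1R$ and
$\partial_2R$, since their determinant
$$
g_1g_2\big[\mu_1(1-z_1)z_2-\mu_2(1-z_2)z_1\big]
$$
is not identically zero. So $\partial_iR\in\mathbb{K}(G)$, and the
field $\mathbb{K}(R,\partial_iR,\partial_i^2R,\ldots)$ has finite
transcendence degree over $\mathbb{K}$. By \eqref{eq-RS}, this field is
closed under both derivations. Lemma \ref{lem-alg}(b) shows that $dR$
is rational.

Write $R$ as in (F2). Every polar curve of $dR$ is invariant, for
otherwise $VR$ would have a pole on it. No polar curve passes through
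$O_0$, where $R$ is holomorphic. By Lemma \ref{lem-curves}, there is at
most one polar curve $\{f=0\}$, and it is of type (ii). Hence
$$
R=\alpha\log f+F/f^n,
$$
where $F$ is a polynomial, not divisible by $f$ if $n>0$. If there is
no polar curve, we take $\alpha=n=0$.

Let $n>0$. Since $VR$ is a polynomial, $VF=nKF$ on $\{f=0\}$, and in
particular on $W$. There $F$ is a nonzero meromorphic function of $w$,
and $Vw/w$ is bounded as $w\to0$, by \eqref{eq-inf}. So $VF/F$ is
bounded on $W$. But \eqref{eq-K} gives $K=-b/w+O(1)$ on $W$. This
contradiction shows that $n=0$.

Now $VF=-(1-\rho)h-\alpha K$ has degree at most one. Since the weights
are positive, $V$ raises the degree of every nonconstant polynomial by
exactly one. So $F$ is constant, and $\alpha K=-(1-\rho)h$. In
particular $\alpha\neq0$. The linear part of $h$ is $x_1+x_2$. The
linear part of $K$ is $\xg$ plus a multiple of $x_1+x_2$. These are not
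proportional, because $g_1\neq g_2$. This contradiction proves the
theorem.\qed

\subsection{Proof of Theorem \ref{thm-many} and Corollary \ref{cor-char}}

\subsubsection{Proof of Theorem \ref{thm-many}}

Let $\mathcal{E}$ be the interval of those $\varepsilon\geq0$ for which
the total load is less than one. Below, $h$, $\rho$ and $V$ refer to
the system with parameter $\varepsilon\in\mathcal{E}$. Put
$\zeta_l=z_l-1$. Then $V=V_0+V_1$, where
$$
V_0=\sum_{l=1}^Ig_l(h-\mu_l\zeta_l)\partial_l,\qquad
V_1=h\sum_{l=1}^Ig_l\zeta_l\partial_l.
$$
Let $R^{[n]}$ be the homogeneous part of degree $n$ in the Taylor
series of $R$ at $\mathbf{1}$. Equation \eqref{eq-RS} gives the moment
recursion of \cite{RS}:
\begin{equation}\label{eq-rec}
V_0R^{[1]}=-(1-\rho)h,\qquad V_0R^{[n+1]}=-V_1R^{[n]},\quad n\geq1.
\end{equation}

The matrix of the linear field $V_0$ has nonnegative off-diagonal
entries. It maps the positive vector $(1/\mu_1,\ldots,1/\mu_I)$ to the
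negative vector $-(1-\rho)\mathbf{g}$. Hence its eigenvalues have
negative real parts. The eigenvalues of $V_0$ on homogeneous
polynomials of degree $n\geq1$ are sums of $n$ of them, so they are
nonzero.

Therefore \eqref{eq-rec} and the second equation in \eqref{eq-RG}
define a power series $G_\varepsilon$ in $\zeta_1,\ldots,\zeta_I$. Its
coefficients belong to $\mathbb{F}(\varepsilon)$ and have no poles in
$\mathcal{E}$. For $\varepsilon>0$ it is the Taylor series of the
generating function. By uniqueness in \eqref{eq-rec}, $G_0$ is the
Taylor series for the system with classes $i$ and $j$ alone.

Take any finite set of $M$ distinct monomials in
$z_1,\ldots,z_I,G_\varepsilon,\partial_iG_\varepsilon,
\partial_i^2G_\varepsilon,\ldots$ At $\varepsilon=0$ they are linearly
independent over $\mathbb{C}$. Indeed, a relation could be expanded in
powers of the variables $z_l$, $l\neq i,j$, and would contradict
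Theorem \ref{thm-two}.

So some $M\times M$ minor of the matrix of their Taylor coefficients is
nonzero at $\varepsilon=0$. This minor is a nonzero element of
$\mathbb{F}(\varepsilon)$, and its zeros are algebraic over
$\mathbb{F}$. Hence the monomials are linearly independent at every
$\varepsilon\in\mathcal{E}$ that is transcendental over $\mathbb{F}$.
As the finite set was arbitrary, the theorem follows.\qed

\subsubsection{Proof of Corollary \ref{cor-char}}

Equal weights are covered by \eqref{eq-egal}, and the case $I=2$ by
Theorem \ref{thm-two}. Let $I\geq3$, with weights not all equal.
Outside a countable union of algebraic hypersurfaces, the rates
$\lambda_1,\ldots,\lambda_I$ are algebraically independent over the
field generated by the weights and the service rates. Given $i$, choose
$j$ with $g_j\neq g_i$, and choose a third class $m$. Apply Theorem
\ref{thm-many} with $\varepsilon=\lambda_m$, taking $\lambda_i$,
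$\lambda_j$ and $\lambda_l/\lambda_m$ for $l\neq i,j$ as the fixed
arrival rates.\qed

\section{Examples of invariant curves}\label{sec-curves}

Both types of curve in Lemma \ref{lem-curves} occur in stable two-class
systems. So Theorem \ref{thm-two} could not have been proved by showing
that there are no invariant curves.

For type (i), let $\mathbf{g}=(1,2)$ and
$\lambda_2\mu_1=(\lambda_1+\mu_1)(\mu_2-\mu_1)$. Then
$$
f=x_1^2-\frac{A_1}{\mu_2-\mu_1}\,x_2+A_1
$$
satisfies $Vf=2(h-\mu_1)f$. The rates $\mu_1=2$, $\mu_2=3$,
$\lambda_1=2/3$, $\lambda_2=4/3$ are an example, with $\rho=7/9$.

For type (ii), let $g_1\mu_1=g_2\mu_2$ with $g_1<g_2$. Then
$k=g_1\mu_1$, $u=h$ and $\delta=0$, so the line $h=0$ is invariant. On
this line $G$ can be computed. By \eqref{eq-RS}, $R$ is constant on it,
so $R=R(\mathbf{1})+h\psi$ with $\psi$ holomorphic near $\mathbf{1}$.
Take $v=\rho_1z_1+\rho_2z_2-\rho$ as a coordinate on the line. There
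$Vv=-kv$ and $\xg=k(\rho+v)$. Dividing \eqref{eq-RS} by $h$ and putting
$h=0$ gives
$$
v\frac{d\psi}{dv}+(1-\rho-v)\psi=\frac{1-\rho}{k}.
$$
Solving in power series and using \eqref{eq-RG}, we find that on $h=0$,
near $\mathbf{1}$,
$$
G=1-\rho+(\rho+v)\sum_{n=0}^\infty
\frac{v^n}{\prod_{l=1}^n(l+1-\rho)}.
$$
The series is a confluent hypergeometric function. Thus $G$ may have a
closed form on a special line, although by Theorem \ref{thm-two} it has
none as a function of two variables.

\section{Concluding remarks and an open problem}\label{sec-end}

For two classes, the generating function of a stable Markovian DPS
system is rational if the weights are equal, and differentially
transcendental in each variable if they are not. So the
characterization in \cite{Ab} persists when the form \eqref{eq-product}
is replaced by an arbitrary algebraic differential equation in one
variable, and when the rates are fixed. The result concerns the joint
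generating function. It makes no assertion about its restrictions to
curves, such as the marginal generating functions.

For three or more classes we have proved the conclusion only outside a
null set of arrival rates. The proof of Proposition \ref{prop-noS} is
planar, and the argument for Theorem \ref{thm-many} does not reach
every parameter value. We leave open whether the exceptional set in
Corollary \ref{cor-char} is empty for $I\geq3$, as it is for $I=2$.

\begin{thebibliography}{99}

\bibitem{Ab} V.~M. Abramov, Characterization and asymptotic analysis of
the stationary probabilities in discriminatory processor sharing
systems, arXiv:1308.3756 (2013).

\bibitem{AAA} E. Altman, K. Avrachenkov and U. Ayesta, A survey on
discriminatory processor sharing, \emph{Queueing Syst.} 53 (2006),
53--63.

\bibitem{BP} T. Bonald and A. Prouti\`ere, Insensitivity in
processor-sharing networks, \emph{Perform. Eval.} 49 (2002), 193--209.

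\bibitem{BM} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi,
C. Hardouin and K. Raschel, On the stationary distribution of reflected
Brownian motion in a wedge: differential properties, \emph{Electron. J.
Probab.} 30 (2025).

\bibitem{CCD} F. Cano, D. Cerveau and J. D\'eserti, \emph{Th\'eorie
\'el\'ementaire des feuilletages holomorphes singuliers}, Belin, Paris,
2013.

\bibitem{Ca} G. Casale, Feuilletages singuliers de codimension un,
groupo\"{\i}de de Galois et int\'egrales premi\`eres, \emph{Ann. Inst.
Fourier} 56 (2006), 735--779.

\bibitem{Co} T. Combot, Symbolic integration on planar differential
foliations, arXiv:2306.12573 (2023).

\bibitem{DHRS} T. Dreyfus, C. Hardouin, J. Roques and M.~F. Singer, On
the nature of the generating series of walks in the quarter plane,
\emph{Invent. Math.} 213 (2018), 139--203.

\bibitem{FMI} G. Fayolle, I. Mitrani and R. Iasnogorodski, Sharing a
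processor among many job classes, \emph{J. ACM} 27 (1980), 519--532.

\bibitem{Gr} S. Grishechkin, On a relationship between
processor-sharing queues and Crump--Mode--Jagers branching processes,
\emph{Adv. Appl. Probab.} 24 (1992), 653--698.

\bibitem{Kl} L. Kleinrock, Time-shared systems: a theoretical
treatment, \emph{J. ACM} 14 (1967), 242--261.

\bibitem{Le} J. Lei, On the classification of polynomial differential
operators, arXiv:1104.4525 (2011).

\bibitem{RS} K.~M. Rege and B. Sengupta, Queue-length distribution for
the discriminatory processor-sharing queue, \emph{Oper. Res.} 44
(1996), 653--657.

\bibitem{Si} M.~F. Singer, Liouvillian first integrals of differential
equations, \emph{Trans. Amer. Math. Soc.} 333 (1992), 673--688.

\bibitem{To} F. Touzet, Sur les feuilletages holomorphes
transversalement projectifs, \emph{Ann. Inst. Fourier} 53 (2003),
815--846.

\bibitem{VAN} I.~M. Verloop, U. Ayesta and R. N\'u\~nez-Queija,
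Heavy-traffic analysis of a multiple-phase network with discriminatory
processor sharing, \emph{Oper. Res.} 59 (2011), 648--660.

\end{thebibliography}

\end{document}
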